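\documentclass[11pt,leqno,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\title{Subadditive Costs and Graph Coloring\\ in Adversarial Order with a Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial-order model with a sample, an adversary fixes $n+h$ requests, the online player is shown $h$ of them at random, and the other $n$ arrive in adversarial order. We give one algorithm for all minimization problems with a monotone subadditive cost in this model. Suppose that each request is served by one of $m$ actions, and that the player knows $n$ and can evaluate the cost on the requests she has seen. Our randomized algorithm, which may take exponential time, is $O\big((1+n/h)\log^3 n\,(\log n+\log^2 m)\big)$-competitive. It decides on each request without looking at any other online request. For $1\le h\le n$ we prove a lower bound of $\Omega((n/h)\log(h+1))$ with two actions, so the ratio is optimal for this class up to polylogarithmic factors.

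We also study online graph coloring, where the ratio without a sample is nearly linear. We obtain a ratio of $O((1+n/h)\log^5 n)$ on all graphs, again optimal up to polylogarithmic factors. This algorithm runs in polynomial time apart from $O(\log n)$ calls to an exact offline coloring algorithm.
\end{abstract}

\section{Introduction}

Many online problems admit no useful worst-case guarantee, because the requests seen so far say too little about the requests to come. In practice one often has data from the same source as the input, while the order of arrival remains outside one's control. Kaplan, Naori and Raz~\cite{KNR20} captured this situation in the \emph{adversarial-order model with a sample} (AOS). An adversary chooses $n+h$ requests. A uniformly random subset of $h$ requests, the \emph{history set}, is shown to the player. The rest, the \emph{online set}, arrive in an order that may depend on the history set. The benchmark is the expected optimum on the online set.

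For the secretary problem they showed that the loss against this benchmark is a factor of $\Theta(1+n/h)$. They proposed the model as a general one, and as a way to tell the value of a random sample apart from the value of a random order. Later work has treated matching, covering, network design and load balancing, using the structure of each problem. This leaves a basic question. How much is a sample worth when the problem has no particular structure, and the order is still adversarial?

We answer this question, up to polylogarithmic factors, for minimization with subadditive costs. Each request must be given one of $m$ actions when it arrives. The cost is an arbitrary monotone subadditive function of the chosen request--action pairs, and the player can evaluate it only on requests that she has seen. Examples include scheduling on $m$ unrelated machines under any monotone norm, and vector scheduling in any dimension. The load of a machine may itself be any monotone subadditive function of its jobs, such as a total setup time or the length of a shortest tour in a metric. Set cover and non-metric facility location are also in the class.

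Our main result (Theorem~\ref{thm:main}) is a randomized algorithm with competitive ratio
\[
O\big((1+n/h)\,\log^3 n\,(\log n+\log^2 m)\big)
\]
for every such problem. The algorithm knows $n$, and we place no restriction on its running time. Thus the loss in the secretary problem bounds the loss in all of these problems, up to polylogarithmic factors. The decision on a request depends only on that request, the history set and random bits. The guarantee therefore holds even if the order is chosen with knowledge of these bits. The linear dependence on $n/h$ is necessary, and so is a logarithmic factor when $h=n$ (Theorem~\ref{thm:lower}). As a consequence of the upper bound, one sample from each distribution gives a polylogarithmic ratio when the requests are independent random variables (Corollary~\ref{cor:single}).

We then consider graph coloring, where the constraints are hard and Theorem~\ref{thm:main} does not apply. Without a sample, every algorithm has ratio $\Omega(n/\log^2 n)$~\cite{HS94}. With a sample we obtain $O((1+n/h)\log^5 n)$ (Theorem~\ref{thm:color}). This algorithm is a polynomial-time reduction to offline coloring, and it also accepts an approximate offline algorithm. Table~\ref{tab:overview} collects the bounds.

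\begin{table}[ht]
\centering
\caption{Competitive ratios in the AOS model for $1\le h\le n$, with unrestricted computation. Here $x=(n/h)\ln(h+1)$.}\label{tab:overview}
\medskip
\begin{tabular}{lll}
\hline
Problem & Upper bound & Lower bound\\
\hline
Subadditive costs & $O\big(\frac nh\log^3 n\,(\log n+\log^2 m)\big)$ & $\Omega(x)$\\[2pt]
Graph coloring & $O\big(\frac nh\log^5 n\big)$ & $\Omega\big(x/\log^2(x+2)\big)$\\
\hline
\end{tabular}
\end{table}

A natural first attempt is to solve the problem on a random part of the history together with the arriving request, and to copy the action of that request. The difficulty is that different requests then follow different optimal solutions, and a mixture of optimal solutions can be very expensive. We coordinate the requests by fixing in advance the actions of a few history requests, and using only solutions that agree with them. The analysis rests on one conditional entropy. It decreases with the number of fixed actions, and it increases with the size of the pool from which the random part is drawn. Since it lies between $0$ and $\ln m$, it is almost constant in both directions around a random choice of the two parameters. The first direction shows that independent decisions resemble a single optimal solution. The second shows that the decisions would hardly change if the unseen requests were added to the pool.

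This gives a cheap solution for most members of a small random set of requests. We then use further history to recognize the requests for which the rule is reliable, and learn a new rule for the others.

\subsection{Further Related Work}

Weighted matching in the AOS model was studied in~\cite{KNR22}. Argue, Frieze, Gupta and Seiler~\cite{AFGS22} considered Steiner tree, facility location and load balancing. Gupta, Kehne and Levin~\cite{GKL24} reduced covering problems with a sample to their random-order versions. Hebbar et al.~\cite{HKLNP26} obtained ratios that are logarithmic in the inverse sampling rate for set cover and facility location. For these particular problems the known algorithms are efficient and their ratios are better than ours.

The closest work is that of Faw, Singla and Wang~\cite{FSW26}, which improves on Gupta and Molinaro~\cite{GM26}. Their tentative decisions also ignore the other online requests. They simulate a random-order algorithm on the sample and transfer its guarantee by concentration of linear statistics. This gives near-optimal results for linear constraints with large budgets, and for makespan when the optimum is large. We are not aware of an earlier polylogarithmic guarantee in the AOS model for general subadditive costs, or for coloring general graphs.

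Worst-case online algorithms for classes of norms and convex objectives appear in~\cite{KMS24,KMPS25}. Kesselheim, Molinaro, Patton and Singla~\cite{KMPS26} design online algorithms from the posterior of the offline optimum under a known distribution over inputs. We also use a posterior of an offline optimum, but the player generates the underlying distribution from her sample. For coloring in random order, Yoneda and Yoneda~\cite{YY26} obtained a polylogarithmic number of colors when the chromatic number is constant, and a ratio of $\widetilde O(n^{2/3})$ in general. G\"obel et al.~\cite{GHKSV14} studied online independent set in a sampling model, for graphs with bounded inductive independence number.

Several of our tools are borrowed. Conditioning on a few coordinates to remove correlations is known as pinning, or correlation rounding~\cite{Mon08,BRS11,RT12}. We combine it with Marton's transportation inequality~\cite{Mar86}; see Austin~\cite{Aus20} for related decompositions into near-product measures. Training successive rules on the requests left by earlier rules follows boosting~\cite{Sch90} and reliable learning~\cite{RS88}. For coloring we use a colored sample to restrict the lists of other vertices, as in property testing~\cite{GGR98}, together with a sample compression argument~\cite{LW86}.

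\subsection{Organization of the Paper}

Section~\ref{sec:sub} deals with subadditive costs. After defining the problem, we show how to serve most of a random set, and then how to serve all requests. The lower bound and the single-sample corollary follow. Section~\ref{sec:color} gives the upper and lower bounds for coloring, and Section~\ref{sec:disc} lists open problems. Three elementary propositions are proved in Appendix~\ref{app}.

\section{Subadditive Costs}\label{sec:sub}

Let $n,m\ge 2$ and $h\ge 1$. The \emph{subadditive assignment problem with a sample of size $h$} is the following game.
\begin{enumerate}
\item The adversary chooses a set $C$ of $N=n+h$ requests and a cost function $f:2^{C\times[m]}\to\mathbb{R}_{\ge0}$. The function satisfies $f(\emptyset)=0$ and $f(Y)\le f(Y\cup Y')\le f(Y)+f(Y')$ for all $Y,Y'$. The requests carry distinct, totally ordered identifiers, which we use to break ties.
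\item A history set $H\subseteq C$ of size $h$ is drawn uniformly. The player receives $H$, $n$ and $m$.
\item The adversary reveals the requests of $O=C\setminus H$ one at a time, in an order of its choice.
\item When $v$ arrives, the player irrevocably chooses an action $a(v)\in[m]$. She may evaluate $f$ on any set of pairs whose requests are in $H$ or have already been revealed, including $v$.
\end{enumerate}
For $U\subseteq C$ and an assignment $a$ of actions, write $f(U,a)=f(\{(v,a(v)):v\in U\})$ and $\OPT(U)=\min_a f(U,a)$. The function $\OPT$ is monotone and subadditive. The player pays $\ALG=f(O,a)$. Her algorithm is \emph{$c$-competitive} if $\E[\ALG]\le c\cdot\E[\OPT(O)]$ against every adversary. Since we minimize, ratios are at least $1$.

If $h>n$, the player keeps $n$ random history requests and discards the others. Conditioned on the $2n$ requests that remain, this is the game with $h=n$. So in the upper bounds we assume $h\le n$. The next two propositions let us compare with $\OPT(C)$ and work with independent samples from $C$. Their proofs are in Appendix~\ref{app}.

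\begin{proposition}\label{prop:opt}
If $h\le n$, then $\OPT(C)\le 2\,\E[\OPT(O)]$. The same holds for every monotone subadditive function on subsets of $C$.
\end{proposition}

\begin{proposition}\label{prop:draw}
Using only $H$ and $N$, the player can generate independent, uniformly random ordered subsets of $C$ of any prescribed sizes that sum to at most $h$. All these subsets are contained in $H$.
\end{proposition}

We write $\Ent$ for Shannon entropy, $\KL$ for relative entropy, both with natural logarithms, and $\TV$ for total variation distance. We use three standard inequalities.
\begin{itemize}
\item \emph{Pinsker:} $\TV(\mu,\nu)\le\sqrt{\KL(\mu\|\nu)/2}$.
\item \emph{Marton}~\cite{Mar86}: if $\nu$ is a distribution on a finite set $\Omega$ and $\mu$ is a distribution on $\Omega^d$, then $\mu$ and $\nu^{\otimes d}$ can be coupled so that the expected number of differing coordinates is at most $\sqrt{d\,\KL(\mu\|\nu^{\otimes d})/2}$.
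\item \emph{Hoeffding}~\cite{Hoe63}: the average of $b$ values in $[0,1]$, drawn independently or without replacement, exceeds its mean by at least $\delta$ with probability at most $e^{-2\delta^2b}$. The same bound holds for the lower tail.
\end{itemize}

\subsection{Serving Most of a Random Set}

We state our first goal in a form that also fits graph coloring.

\begin{definition}\label{def:learner}
A \emph{learner with overhead $\Lambda\in\mathbb{N}$} is a randomized procedure that receives an integer $w\ge1$ and a list of $\Lambda w$ distinct requests. It defines a \emph{label} $\psi(v)$ for every request $v$ outside the list, and a subset $B(W)\subseteq W$ for every set $W$ of such requests. We require two properties.
\begin{enumerate}
\item Given the random bits, $\psi(v)$ can be computed after seeing only the list and $v$, and $B(W)$ can be computed after seeing only the list and $W$.
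\item Let $R\subseteq C$ with $|R|\ge 2\Lambda w$, and let $1\le d\le w$. If the list and $W$ are the first $\Lambda w$ and the next $d$ elements of a uniformly random ordering of $R$, then $\E|B(W)|\ge 0.9\,d$.
\end{enumerate}
\end{definition}

In this section the labels are actions, and $B(W)$ is a part of $W$ on which they are cheap. Set
\[
\eps=10^{-4},\qquad K=\lceil (\ln m)/\eps\rceil,\qquad s=K(K+1)w,\qquad j_0=s/\eps,\qquad \Lambda=K(K+1)/\eps+K .
\]
Then $\Lambda w=j_0+Kw$ and $\Lambda=O(\log^2 m)$. For $X\subseteq C$, let $\phi_X$ be the lexicographically first optimal assignment for $X$. It depends on the set $X$ alone.

For a set $S$ of at least $s$ requests, consider the following experiment. Order $S$ uniformly at random as $x_1,x_2,\dots$, let $X=\{x_1,\dots,x_s\}$, and form the pairs $(x_t,\phi_X(x_t))$ for $t\le s$. Given a sequence $P$ of $i<s$ pairs and a request $v$, define
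\[
\kappa(P,v,S)=\text{the law of $\phi_X(v)$, given that the first $i$ pairs equal $P$ and $x_{i+1}=v$.}
\]
If this condition has probability zero, let $\kappa(P,v,S)$ be uniform on $[m]$. A player who has seen $S$ can compute $\kappa(P,v,S)$ by enumeration. We abbreviate $S\cup\{v\}$ to $S+v$.

\begin{algo}[Learner for subadditive costs]\label{alg:learn}
The input is $w$ and a list $z_1,\dots,z_{\Lambda w}$.
\begin{enumerate}
\item Draw $i\in\{0,w,\dots,(K-1)w\}$ and $j\in\{j_0,j_0+w,\dots,j_0+(K-1)w\}$ uniformly and independently.
\item Let $X=\{z_1,\dots,z_s\}$, $P=\big((z_t,\phi_X(z_t))\big)_{t\le i}$ and $S=\{z_1,\dots,z_j\}$.
\item For each request $v$ outside the list, draw $\psi(v)$ from $\kappa(P,v,S+v)$, independently.
\item Let $B(W)$ be the lexicographically first among the largest sets $B\subseteq W$ with $f(B,\psi)\le\OPT(S\cup W)$.
\end{enumerate}
\end{algo}

By the last step, we always have
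\begin{equation}\label{eq:cheap}
f(B(W),\psi)\le \OPT(C).
\end{equation}

For the analysis, fix $R$ and $d$ as in Definition~\ref{def:learner}, and let $z_1,z_2,\dots$ be a uniformly random ordering of $R$. Write $S_g=\{z_1,\dots,z_g\}$, an unordered set. For $t\le s$ write
\[
a_t=\phi_{S_s}(z_t),\qquad y_t=(z_t,a_t),\qquad P_t=(y_1,\dots,y_t).
\]
For every $g\ge s$ we have two symmetries.
\begin{itemize}
\item[(S1)] Given $S_g$, the pairs $y_1,\dots,y_s$ are exchangeable.
\item[(S2)] Given $S_g$, the sequence $z_1,\dots,z_g$ is a uniform ordering of $S_g$, independent of $z_{g+1},z_{g+2},\dots$
\end{itemize}
By (S2), $\kappa(P_t,z_{t+1},S_g)$ is the conditional law of $a_{t+1}$ given $(P_t,z_{t+1},S_g)$. This remains true if we also condition on $S_{g'}$ for some $g'\ge g$. For $0\le t<s\le g\le\Lambda w$, let
\[
\eta(t,g)=\Ent(a_{t+1}\mid P_t,z_{t+1},S_g)\in[0,\ln m].
\]

\begin{lemma}\label{lem:mono}
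The function $\eta(t,g)$ is non-increasing in $t$ and non-decreasing in $g$. For fixed $t,g$ and for $i,j$ drawn as in Algorithm~\ref{alg:learn},
\[
\E_i\big[\eta(i,g)-\eta(i+w,g)\big]\le\eps,\qquad \E_j\big[\eta(t,j+w)-\eta(t,j)\big]\le\eps .
\]
\end{lemma}
\begin{proof}
Dropping $y_{t+1}$ from the condition and then using (S1) gives
\[
\eta(t+1,g)\le\Ent(a_{t+2}\mid P_t,z_{t+2},S_g)=\eta(t,g).
\]
By (S2), and since $S_{g+1}$ is a function of $(S_g,z_{g+1})$,
\[
\eta(t,g)=\Ent(a_{t+1}\mid P_t,z_{t+1},S_g,z_{g+1})\le\eta(t,g+1).
\]
Each of the two expectations is a telescoping sum divided by $K$, so it is at most $(\ln m)/K\le\eps$.
\end{proof}

Next we show that the fixed actions say little about which other requests belong to $S_s$.

\begin{lemma}\label{lem:unif}
If $t\le Kw$ and $g\ge j_0$, then $\Ent(z_{t+1}\mid P_t,S_g)\ge\ln g-3\eps$.
\end{lemma}
\begin{proof}
By (S1) and subadditivity of entropy,
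\begin{align*}
(s-t)\,\Ent(z_{t+1}\mid P_t,S_g)
&\ge \Ent(z_{t+1},\dots,z_s\mid P_t,S_g)\\
&\ge \Ent(z_{t+1},\dots,z_s\mid z_1,\dots,z_t,S_g)-\Ent(a_1,\dots,a_t)\\
&\ge (s-t)\ln(g-s)-t\ln m .
\end{align*}
Since $s-t\ge K^2w$, we have $t\ln m/(s-t)\le(\ln m)/K\le\eps$. Since $s\le\eps g$, we have $\ln(g-s)\ge\ln g-2\eps$.
\end{proof}

The output of Algorithm~\ref{alg:learn} depends on the list only through $z_1,\dots,z_j$. Given these, $W$ is a uniform $d$-subset of $R\setminus S_j$. We may therefore take $W=\{z_{j+1},\dots,z_{j+d}\}$. From now on let $g=j+d$, so that $S\cup W=S_g$.

For a sequence $Y$ of $d$ request--action pairs, let $F(Y)$ be the largest number of coordinates whose pairs together cost at most $\OPT(S_g)$. For fixed $S_g$, changing one coordinate changes $F$ by at most $1$, because $f$ is monotone. We compare four random sequences.
\begin{itemize}
\item $Y^0=(y_{i+1},\dots,y_{i+d})$.
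\item $Y^1$ consists of $d$ independent draws from the following distribution $\nu$, which depends on $(P_i,S_g)$: choose $v\in S_g$ uniformly, and choose its action from $\kappa(P_i,v,S_g)$.
\item $Y^2$ consists of the requests $z_{j+1},\dots,z_{j+d}$, where each request $v$ independently gets an action from $\kappa(P_i,v,S_g)$.
\item $Y^3$ consists of the same requests with their labels $\psi(v)$.
\end{itemize}
The sequence $Y^0$ is part of an optimal solution for $S_s\subseteq S_g$, so $F(Y^0)=d$. By definition, $F(Y^3)=|B(W)|$. The next three lemmas bound the loss between consecutive sequences.

\begin{lemma}\label{lem:01}
$\E F(Y^1)\ge d-d\sqrt{2\eps}$.
\end{lemma}
\begin{proof}
Fix $i,j$, and let $\mu$ be the conditional law of $Y^0$ given $(P_i,S_g)$. By (S1), $\E[-\ln\nu(y_{i+t})]=\ln g+\eta(i,g)$ for each $t\in[d]$. By the chain rule and Lemmas~\ref{lem:mono} and~\ref{lem:unif},
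\[
\Ent(Y^0\mid P_i,S_g)=\sum_{t=i}^{i+d-1}\big(\Ent(z_{t+1}\mid P_t,S_g)+\eta(t,g)\big)\ge d\,\big(\ln g-3\eps+\eta(i+w,g)\big).
\]
Hence
\[
\E\,\KL(\mu\|\nu^{\otimes d})=d\,\big(\ln g+\eta(i,g)\big)-\Ent(Y^0\mid P_i,S_g)\le d\,\big(3\eps+\eta(i,g)-\eta(i+w,g)\big).
\]
By Lemma~\ref{lem:mono}, the average of the right side over $i$ is at most $4\eps d$. Apply Marton's inequality for each value of $(i,j,P_i,S_g)$, and then Jensen's inequality. This couples $Y^0$ and $Y^1$ so that they differ in at most $d\sqrt{2\eps}$ coordinates in expectation.
\end{proof}

\begin{lemma}\label{lem:12}
$\E F(Y^2)\ge\E F(Y^1)-2\eps d$.
\end{lemma}
\begin{proof}
Condition on $i,j,z_1,\dots,z_s$ and $S_g$. The requests of $Y^2$ are then a uniform sample without replacement from $S_g\setminus S_s$. Generate $Y^2$ from $Y^1$ one coordinate at a time. Copy the pair of $Y^1$, unless its request lies in $S_s$ or already appears in $Y^2$. In that case draw a uniform request among the allowed ones, and draw its action afresh. This produces the correct law. A coordinate is redrawn with probability at most $(s+d)/g\le2\eps$.
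\end{proof}

The player cannot generate $Y^2$, since $S_g$ contains requests that she has not seen. The last step removes this dependence.

\begin{lemma}\label{lem:23}
$\E F(Y^3)\ge\E F(Y^2)-d\,\big(\sqrt{\eps/2}+\sqrt{3\eps/2}+\eps\big)$.
\end{lemma}
\begin{proof}
Fix $i,j$. For $v\in S_{j+1}$ let
\[
\Delta(v)=\TV\big(\kappa(P_i,v,S_{j+1}),\,\kappa(P_i,v,S_g)\big)\in[0,1].
\]
The function $\Delta$ is determined by $\mathcal{G}=(P_i,S_{j+1},S_g)$. Given the ordering of $R$, couple the actions of $Y^2$ and $Y^3$ optimally in each coordinate. Exchanging two of the positions $j+1,\dots,j+d$ preserves $P_i$, $S_j$ and $S_g$. So the expected number of differing coordinates is $d\,\E\Delta(z_{j+1})$.

We first bound $\E\Delta(z_{i+1})$. Since $\kappa(P_i,z_{i+1},S_{j+1})$ is the conditional law of $a_{i+1}$ given $(\mathcal{G},z_{i+1})$,
\[
\E\,\KL\big(\kappa(P_i,z_{i+1},S_{j+1})\,\big\|\,\kappa(P_i,z_{i+1},S_g)\big)=\eta(i,g)-\eta(i,j+1)\le\eta(i,j+w)-\eta(i,j).
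\]
By Lemma~\ref{lem:mono} and the inequalities of Pinsker and Jensen, the average of $\E\Delta(z_{i+1})$ over $j$ is at most $\sqrt{\eps/2}$.

We now compare the laws of $z_{i+1}$ and $z_{j+1}$ given $\mathcal{G}$. Let $\upsilon$ be the uniform distribution on $S_{j+1}$. By (S2) and Lemma~\ref{lem:unif},
\[
\Ent(z_{i+1}\mid\mathcal{G})=\Ent(z_{i+1}\mid P_i,S_{j+1})\ge\ln(j+1)-3\eps .
\]
Thus the conditional law of $z_{i+1}$ has expected relative entropy at most $3\eps$ from $\upsilon$, and expected total variation distance at most $\sqrt{3\eps/2}$. Given $\mathcal{G}$ and $z_1,\dots,z_s$, the request $z_{j+1}$ is uniform on $S_{j+1}\setminus S_s$. This law is at distance $s/(j+1)\le\eps$ from $\upsilon$. By convexity, the same bound holds given $\mathcal{G}$ alone. Therefore
\[
\E\Delta(z_{j+1})\le\E\Delta(z_{i+1})+\sqrt{3\eps/2}+\eps,
\]
and averaging over $i$ and $j$ proves the lemma.
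\end{proof}

\begin{lemma}\label{lem:learner}
Algorithm~\ref{alg:learn} is a learner with overhead $O(\log^2 m)$.
\end{lemma}
\begin{proof}
The first property in Definition~\ref{def:learner} holds by construction. By Lemmas~\ref{lem:01}--\ref{lem:23},
\[
\E|B(W)|\ge d\,\big(1-\sqrt{2\eps}-\sqrt{\eps/2}-\sqrt{3\eps/2}-3\eps\big)\ge0.9\,d. \qedhere
\]
\end{proof}

\subsection{Serving All the Requests}\label{sec:boost}

A few bad labels may cost much more than the optimum, so the player must recognize them. We test a request $v$ by inserting it into random sets $W$ and checking whether it usually belongs to $B(W)$. The construction works with any learner of overhead $\Lambda$. Set
\[
L=\lceil3\ln N\rceil,\qquad b=\lceil32\ln N\rceil,\qquad u=\Big\lfloor\frac{h}{L(4\Lambda+b)}\Big\rfloor .
\]
We assume for now that $u\ge2$, and define
\begin{equation}\label{eq:rho}
\rho=\frac Nu\le\frac{4n}{h}\,L\,(4\Lambda+b)=O\Big(\frac nh\,\log n\,(\log n+\Lambda)\Big).
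\end{equation}
For an ordered set $T$ and a request $v$, let $T^v$ be $T$ if $v\in T$, and otherwise $T$ with its last element replaced by $v$. If $T$ is a uniform ordered $u$-subset of $C$, then $T^v$, as a set, is uniform among the $u$-subsets that contain $v$.

\begin{algo}[From a learner to a partition]\label{alg:boost}
Let $R_1=C$. For $t=1,\dots,L$:
\begin{enumerate}
\item Draw independent uniform ordered subsets of $C$: a set $T_{t,0}$ of size $4\Lambda u$, and sets $T_{t,1},\dots,T_{t,b}$ of size $u$.
\item Let $w=\lfloor|T_{t,0}\cap R_t|/\Lambda\rfloor$. Run the learner on the first $\Lambda w$ elements of $T_{t,0}\cap R_t$ to get $\psi_t$ and $B_t$. If $w=0$, let $B_t(W)=\emptyset$ for all $W$.
\item Let $R'_t=R_t\setminus T_{t,0}$. Let $D_t$ be the set of $v\in R'_t$ such that $v\in B_t(T_{t,x}^v\cap R'_t)$ for at least $b/2$ indices $x\in[b]$.
\item Let $R_{t+1}=R'_t\setminus D_t$.
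\end{enumerate}
\end{algo}

The sizes of the drawn sets sum to at most $h$, so Proposition~\ref{prop:draw} supplies them. The sets $R_t$ and $D_t$ are defined on all of $C$, but the player never lists them. By induction on $t$, she can decide whether $v$ belongs to them after seeing only $v$ and the drawn sets. Each $T_{t,0}$ lies in $H$. Hence every online request belongs to exactly one of $D_1,\dots,D_L,R_{L+1}$, and the arrival order has no effect on which one.

Given $R'_t$ and the output of the learner, define for $v\in R'_t$
\[
q_t(v)=\Pr_T\big[v\in B_t(T\cap R'_t)\bigm| v\in T\big],
\]
where $T$ is a fresh uniform $u$-subset of $C$. We call a run \emph{sound} if $q_t(v)\ge1/4$ for all $t$ and all $v\in D_t$.

\begin{lemma}\label{lem:boost}
A run of Algorithm~\ref{alg:boost} is sound with probability at least $1-L/N^3$. In addition, $\E|R_{L+1}|\le1600\rho+1$.
\end{lemma}
\begin{proof}
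The $b$ tests of $v$ in phase $t$ are independent, and each succeeds with probability $q_t(v)$. By Hoeffding's inequality, a request with $q_t(v)<1/4$ enters $D_t$ with probability at most $e^{-b/8}\le N^{-4}$. A union bound over $t$ and $v$ gives the first claim. Likewise, a request with $q_t(v)\ge3/4$ stays out of $D_t$ with probability at most $N^{-4}$.

Fix $R_t$, let $r=|R_t|$ and $\lambda=r/\rho$, and suppose that $\lambda\ge1600$. Let $\ell=|T_{t,0}\cap R_t|$, and let $W=T\cap R'_t$ for a fresh uniform $u$-subset $T$. The variables $|T\cap R_t|$ and $\ell$ are hypergeometric with means $\lambda$ and $4\Lambda\lambda$, and their variances are at most their means. By Chebyshev's inequality, the event
\[
\mathcal{E}=\{\,|W|\le2\lambda\ \text{ and }\ 2\Lambda\lambda\le\ell\le6\Lambda\lambda\,\}
\]
fails with probability at most $2/\lambda$.

On $\mathcal{E}$ we have $|W|\le\lfloor\ell/\Lambda\rfloor=w$. We also have $2\Lambda w\le12\Lambda ur/N\le r$, because $4\Lambda u\le h/L\le N/3$. Given $\ell$ and $|W|$, the list and $W$ are uniformly random and disjoint in $R_t$. So Definition~\ref{def:learner} applies on $\mathcal{E}$. Using the Cauchy--Schwarz inequality outside $\mathcal{E}$,
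\[
\E|W\setminus B_t(W)|\le0.1\lambda+\sqrt{(\lambda^2+\lambda)\cdot2/\lambda}\le0.1\lambda+2\sqrt\lambda\le0.15\lambda .
\]
Each request belongs to $T$ with probability $1/\rho$, so
\[
\E\sum_{v\in R'_t}(1-q_t(v))=\rho\,\E|W\setminus B_t(W)|\le0.15\,r .
\]
The expected number of requests with $q_t(v)<3/4$ is therefore at most $0.6r$. It follows that $\E[|R_{t+1}|\mid R_t]\le0.6r+rN^{-4}\le0.7r$.

Let $\Phi_t$ equal $|R_t|$ if $|R_t|\ge1600\rho$, and $0$ otherwise. Since $R_{t+1}\subseteq R_t$, we have shown that $\E\Phi_{t+1}\le0.7\,\E\Phi_t$. Thus $\E\Phi_{L+1}\le0.7^LN\le1$, which gives the second claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $n,m\ge2$ and $h\ge1$, the subadditive assignment problem with a sample of size $h$ has a randomized algorithm, of unrestricted running time, with competitive ratio
\[
O\big((1+n/h)\,\log^3 n\,(\log n+\log^2 m)\big).
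\]
The algorithm chooses the action of each online request without using any other online request.
\end{theorem}
\begin{proof}
Recall that we may assume $h\le n$. Call an action \emph{cheapest} for $v$ if it attains $\OPT(\{v\})$. If $u\le1$, give every request a cheapest action. The cost is at most $n\,\OPT(O)$, and this is within the bound because $h<2L(4\Lambda+b)$.

Otherwise, run Algorithm~\ref{alg:boost} with Algorithm~\ref{alg:learn} as the learner. An online request $v\in D_t$ gets the action $\psi_t(v)$. An online request in $R_{L+1}$ gets a cheapest action. Every $v\in D_t$ lies in some set $B_t(W)$, so by~\eqref{eq:cheap} each chosen pair alone costs at most $\OPT(C)$. Hence $\ALG\le N\,\OPT(C)$ in every run.

Consider a sound run and a phase $t$. For a uniform $u$-subset $T$, each $v\in D_t$ belongs to $B_t(T\cap R'_t)$ with probability $q_t(v)/\rho\ge1/(4\rho)$. If we take $\lfloor4\rho\ln N\rfloor+1$ independent sets $T$, then $v$ is missed by all the resulting sets $B_t(T\cap R'_t)$ with probability less than $1/N$. So some choice of this many sets covers $D_t$. By~\eqref{eq:cheap}, monotonicity and subadditivity,
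\[
f(D_t,\psi_t)\le(4\rho\ln N+1)\,\OPT(C).
\]
Summing over the phases and applying Lemma~\ref{lem:boost},
\[
\E[\ALG]\le\Big(L(4\rho\ln N+1)+1600\rho+1+\frac{L}{N^2}\Big)\OPT(C)=O(\rho\log^2n)\,\OPT(C).
\]
The theorem follows from~\eqref{eq:rho}, Lemma~\ref{lem:learner} and Proposition~\ref{prop:opt}.
\end{proof}

\subsection{A Lower Bound}\label{sec:lower}

The adversary prepares many small hard instances, so that the sample is likely to miss one of them completely. For $1\le h\le n$ let
\[
r=\Big\lfloor\frac{n\ln(h+1)}{4h}\Big\rfloor .
\]

\begin{proposition}\label{prop:miss}
Suppose that $r\ge1$, and fix $\lfloor N/r\rfloor$ disjoint blocks of $r$ requests. With probability at least $2/3$, some block is disjoint from $H$.
\end{proposition}

The proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm:lower}
For $1\le h\le n$ and $m=2$, every randomized algorithm for the subadditive assignment problem has competitive ratio at least $r/3$. This holds even if the order is fixed before $H$ is drawn.
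\end{theorem}
\begin{proof}
Assume $r\ge1$, take blocks as in Proposition~\ref{prop:miss}, and fix an arrival order on $C$. Give each request $v$ in a block an independent uniform secret $\gamma(v)\in\{1,2\}$. Call a pair $(v,a)$ \emph{wrong} if $v$ is in a block and $a\ne\gamma(v)$. A set of pairs is \emph{consistent} if it does not contain a wrong pair together with a pair of a later request from the same block. Let $f(Y)$ be the least number of consistent sets that cover $Y$. Singletons are consistent, so $f$ is finite. It is monotone and subadditive, and following the secrets gives $\OPT(O)=1$.

Fix $H$ and a block that is disjoint from it. When a request $v$ of this block arrives, no later request of the block has been revealed. The values of $f$ available to the player therefore do not depend on $\gamma(v)$, and her pair is wrong with probability $1/2$. Two wrong pairs from one block never lie in a common consistent set. So her expected cost is at least $\frac23\cdot\frac r2$, and some fixed choice of the secrets forces this cost.
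\end{proof}

Some dependence on $m$ is also needed, by a standard set cover example. Let $h=n$, and let $C$ be a uniform $2n$-subset of a universe of size $6n^3$. An action for $v$ is a $2n$-subset of the universe that contains $v$, and the cost is the number of distinct subsets used. The optimum is $1$ and $\log m=O(n\log n)$. With probability at most $n\cdot2n\cdot n/(6n^3-2n)\le1/2$, one of the player's sets contains a request that was unseen when she chose it. Otherwise she uses $n$ distinct sets, so her ratio is at least $n/2$.

\subsection{The Relation to the Single-Sample Prophet Model}

Suppose that the requests $x_1,\dots,x_n$ are drawn independently from unknown distributions, and that $f$ is defined on the pairs of all possible requests. The player receives one independent sample $x'_i$ from each distribution. The requests then arrive, with their indices, in an arbitrary order. We adapt the reduction of Azar, Kleinberg and Weinberg~\cite{AKW14}.

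\begin{corollary}\label{cor:single}
For $n\ge4$ and every monotone subadditive cost with $m$ actions, one sample from each distribution suffices to achieve expected cost $O(\log^3n\,(\log n+\log^2m))\cdot\E[\OPT(\{x_1,\dots,x_n\})]$, with unrestricted computation.
\end{corollary}
\begin{proof}
Split $[n]$ uniformly into sets $I_1,I_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Serve the requests with indices in $I_1$ by Theorem~\ref{thm:main}, using the history $\{x'_i:i\in I_2\}$. The indexed collection $\{x_i:i\in I_1\}\cup\{x'_i:i\in I_2\}$ is independent of the split. Conditioned on this collection, we therefore have an AOS instance with $1+|I_1|/|I_2|\le3$. Serve $I_2$ symmetrically, and add the two costs.
\end{proof}

\section{Graph Coloring}\label{sec:color}

\emph{Graph coloring with a sample of size $h$} is the following game.
\begin{enumerate}
\item The adversary chooses a graph $G$ on a set $C$ of $N=n+h$ vertices.
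\item A history set $H$ of size $h$ is drawn uniformly. The player receives $G[H]$ and $n$.
\item The vertices of $O=C\setminus H$ arrive in adversarial order. Each reveals its edges to $H$ and to the earlier online vertices.
\item The player irrevocably colors each arriving vertex, and must keep a proper coloring of the online vertices.
\end{enumerate}
She pays the number of colors used, and the benchmark is $\E[\chi(G[O])]$. As before, we may assume $h\le n$.

Let $\OFF$ be a deterministic offline coloring algorithm that uses at most $k$ colors on every induced subgraph of $G$. The player needs only an upper bound $m\ge2$ on the number of colors used by $\OFF$. Since $N\le2n$, she can always take $m=2n$, and we assume $m\le2n$.

We reuse Algorithm~\ref{alg:boost} with a new learner. In this section set
\[
\eps=1/100,\qquad K=\lceil(1+\ln m)/\eps\rceil,\qquad \Lambda=K+2K^2+3K^3/\eps=O(\log^3m).
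\]
Note that $\ln(m+1)\le\eps K$. A uniform draw from an empty set returns the symbol $\bot$.

\begin{algo}[Learner for coloring]\label{alg:color}
The input is $w$ and a list of $\Lambda w$ vertices.
\begin{enumerate}
\item Cut the list into batches $A_1,\dots,A_K$ of size $w$, a set $J$ of size $2K^2w$, and a set $Q$ of size $3K^3w/\eps$.
\item Run $\OFF$ on $G[J\cup Q]$, with the vertices sorted by identifier. Let $\phi$ be the coloring, and let $[k']$ be its set of colors.
\item For every vertex $v$ let $\cL_0(v)=[k']\setminus\{\phi(x):x\in J\text{ is adjacent to }v\}$.
\item For $t=1,\dots,K$, let each $x\in A_t$ independently draw $\sigma(x)$ uniformly from $\cL_{t-1}(x)$. Then set $\cL_t(v)=\cL_{t-1}(v)\setminus\{\sigma(x):x\in A_t\text{ is adjacent to }v\}$.
\item Draw $\tau\in[K]$ uniformly. For each $v$ outside the list, independently draw $\psi(v)$ uniformly from $\cL_{\tau-1}(v)$.
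\item Let $B(W)$ be the set of $v\in W$ such that $\psi(v)\ne\bot$ and no neighbor of $v$ in $W$ has the label $\psi(v)$.
\end{enumerate}
\end{algo}

The map $\sigma$ need not be a proper coloring. Its purpose is to remove from each list the colors that are likely to cause a conflict. Fix $R$ and $d$ as in Definition~\ref{def:learner}, and let $v$ be the first vertex of $W$. We show that $v$ usually keeps a color, and then that it rarely has a conflict.

\begin{lemma}\label{lem:empty}
$\Pr[\cL_K(v)=\emptyset]\le8\eps$.
\end{lemma}
\begin{proof}
Let $A=A_1\cup\dots\cup A_K$ and $X=J\cup Q$. First condition on the batches and on the set $X$. Then $\phi$ is fixed, and $J$ is a uniform subset of $X$ of the given size. Say that a map $\sigma':A\to[m]\cup\{\bot\}$ \emph{hits} $x\in X$ if $\sigma'(y)=\phi(x)$ for some neighbor $y\in A$ of $x$. The actual map $\sigma$ hits no vertex of $J$, by the definition of $\cL_0$. A fixed map that hits more than $\eps|X|$ vertices avoids $J$ with probability at most $e^{-\eps|J|}$. So $\sigma$ hits more than $\eps|X|$ vertices with probability at most
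\[
(m+1)^{Kw}e^{-2\eps K^2w}\le e^{-\eps K^2w}\le\eps .
\]
Since $\phi$ is proper, a vertex $x\in Q$ that is not hit has $\phi(x)\in\cL_K(x)$. Thus, with probability at least $1-\eps$, at most $\eps|X|\le2\eps|Q|$ vertices of $Q$ have an empty final list.

Now condition instead on the batches and on $J$. Then $Q$ is a uniform subset of $R_0=R\setminus(A\cup J)$. Let $Z=\{x\in R_0:\cL_K(x)=\emptyset\}$. This set is determined by $k'$, by $\sigma$ and by the restriction of $\phi$ to $J$. It therefore belongs to a family of at most $(m+1)^{1+|A|+|J|}\le e^{4\eps K^3w}$ sets that does not depend on $Q$. By Hoeffding's inequality and a union bound over this family,
\[
\Pr\Big[\frac{|Z|}{|R_0|}\ge\frac{|Z\cap Q|}{|Q|}+\eps\Big]\le e^{4\eps K^3w}\,e^{-2\eps^2|Q|}=e^{-2\eps K^3w}\le\eps .
\]
Combining the two bounds, $|Z|\le3\eps|R_0|$ with probability at least $1-2\eps$. Given the list and $\sigma$, the vertex $v$ is uniform among the $|R|-\Lambda w\ge|R_0|/2$ vertices of $R$ outside the list. Hence $\Pr[v\in Z]\le2\eps+6\eps$.
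\end{proof}

\begin{lemma}\label{lem:colorlearner}
Algorithm~\ref{alg:color} is a learner with overhead $O(\log^3m)$.
\end{lemma}
\begin{proof}
The first property in Definition~\ref{def:learner} holds by construction. Say that $v$ has a \emph{conflict} if $\psi(v)\ne\bot$ and a neighbor of $v$ in $W$ has the same label. Condition on $\tau$, $J$, $Q$, $v$, and on $A_1,\dots,A_{\tau-1}$ with their colors. The other $d-1$ vertices of $W$ with their labels are then distributed as the first $d-1$ vertices of $A_\tau$ with their colors. In both cases they are independent of $\psi(v)$. So the probability of a conflict is at most
\[
\Pr\big[\psi(v)\in\cL_{\tau-1}(v)\setminus\cL_\tau(v)\big]=\frac1K\,\E\sum_{t=1}^K\frac{|\cL_{t-1}(v)|-|\cL_t(v)|}{|\cL_{t-1}(v)|}\le\frac1K\sum_{x=1}^m\frac1x\le\eps,
\]
where $0/0=0$. For the first inequality, we use $(\ell-\ell')/\ell\le\sum_{\ell'<x\le\ell}1/x$ and the fact that the lists only shrink. If $\psi(v)=\bot$, then $\cL_K(v)$ is empty. By Lemma~\ref{lem:empty}, $\Pr[v\notin B(W)]\le9\eps<0.1$. By symmetry the same holds for every position in $W$.
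\end{proof}

\begin{theorem}\label{thm:color}
Let $n\ge2$ and $h\ge1$, and let $\OFF$, $k$ and $m$ be as above. There is a randomized algorithm for graph coloring with a sample of size $h$ whose expected number of colors is
\[
O\big(k\,(1+n/h)\,\log^2n\,(\log n+\log^3m)\big).
\]
It runs in polynomial time apart from $O(\log n)$ calls to $\OFF$. If $\OFF$ is exact, the algorithm is $O((1+n/h)\log^5n)$-competitive on all graphs.
\end{theorem}
\begin{proof}
Use the parameters of Section~\ref{sec:boost}. If $u\le1$, give each vertex its own color. This is within the bound because $h<2L(4\Lambda+b)$.

Otherwise, run Algorithm~\ref{alg:boost} with Algorithm~\ref{alg:color} as the learner. Keep a separate palette for each pair $(t,c)\in[L]\times[k]$, opened when first needed. Every $v\in D_t$ has $\psi_t(v)\ne\bot$. When such a vertex arrives, give it the first color of palette $(t,\psi_t(v))$ that no earlier online neighbor has. Give each online vertex of $R_{L+1}$ a new color. The coloring is always proper, and it never uses more than $N$ colors.

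Suppose that $v\in D_t$ has $\delta$ neighbors in $R'_t$ with the label $\psi_t(v)$. If $v\in B_t(T\cap R'_t)$, then $T$ contains none of them. Hence
\[
q_t(v)\le\Big(1-\frac{\delta}{N-1}\Big)^{u-1}\le e^{-\delta/(2\rho)} .
\]
In a sound run this gives $\delta\le2\rho\ln4\le3\rho$. So each palette uses at most $3\rho+1$ colors, whatever the order. By Lemma~\ref{lem:boost}, the expected number of colors is at most
\[
Lk(3\rho+1)+1600\rho+1+L/N^2 ,
\]
and the bound follows from~\eqref{eq:rho} and Lemma~\ref{lem:colorlearner}.

There is at most one call to $\OFF$ in each phase. The lists, labels and tests of a vertex take polynomial time, and we store the results for the history vertices. If $\OFF$ is exact, take $k=\chi(G)$ and $m=2n$. The chromatic number is monotone and subadditive on vertex sets, so Proposition~\ref{prop:opt} gives $k\le2\,\E[\chi(G[O])]$.
\end{proof}

For example, when $h=n$, graphs whose chromatic number is bounded by a known constant can be colored with $O(\log^3n)$ colors in expectation, using an exact $\OFF$. On perfect graphs an exact $\OFF$ runs in polynomial time~\cite{GLS81}, and so does the whole algorithm.

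For the lower bound we place the random construction of Halld\'orsson and Szegedy~\cite{HS94} in every block. We include their argument for completeness.

\begin{theorem}\label{thm:colorlower}
Let $1\le h\le n$, and suppose that $r=\lfloor n\ln(h+1)/(4h)\rfloor\ge1$. Every randomized algorithm for graph coloring with a sample of size $h$ has competitive ratio at least $r/(96\lceil\log_2(2r)\rceil^2)$.
\end{theorem}
\begin{proof}
Let $k=4\lceil\log_2(2r)\rceil$, take blocks as in Proposition~\ref{prop:miss}, and fix an arrival order. Each vertex $v$ independently draws a uniform set $\Pi(v)\subseteq[k]$ of size $k/2$, and a uniform secret $\gamma(v)\in\Pi(v)$. Join $v$ to each earlier vertex $x$ of its block with $\gamma(x)\notin\Pi(v)$. There are no other edges, so $\gamma$ is a proper $k$-coloring.

Fix $H$ and a block that is disjoint from it. At any time, let the \emph{hue} of one of the player's colors be the set of secrets of the vertices in this block that have that color. An arriving vertex $v$ can receive a color only if its hue is contained in $\Pi(v)$. A hue of size at least $k/4$ is contained in $\Pi(v)$ with probability at most $2^{-k/4}\le1/(2r)$, and there are fewer than $r$ nonempty hues. So with probability at least $1/2$, the vertex receives a color whose hue has size less than $k/4$. Given the earlier vertices and $\Pi(v)$, the player's choice is independent of $\gamma(v)$. The hue then grows with probability at least $1/2$.

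At the end, the sizes of the hues sum to at least $r/4$ in expectation, and each is at most $k$. Overall the player uses at least $\frac23\cdot\frac r{4k}$ colors in expectation, while the optimum is at most $k$. Some fixed graph therefore forces a ratio of at least $r/(6k^2)$.
\end{proof}

\section{Discussion}\label{sec:disc}

For monotone subadditive costs with polynomially many actions, and for graph coloring, the best competitive ratio in the AOS model is $1+n/h$ up to polylogarithmic factors. Our algorithms use no randomness in the order of arrival.

We have not determined the exact powers of the logarithms. For $h=n$ and two actions, the ratio for subadditive costs lies between $\Omega(\log n)$ and $O(\log^4n)$.

Algorithm~\ref{alg:learn} conditions on the output of an offline optimizer, which may take exponential time even when a single optimization is easy. It would be useful to identify costs, beyond those already studied, for which an efficient learner exists. By Lemma~\ref{lem:boost}, such a learner only has to serve most of a random set.

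Finally, Theorem~\ref{thm:color} handles hard constraints only between pairs of requests. Suppose that the requests must be partitioned online into members of an arbitrary downward-closed family, which the player can query only on requests that she has seen. We do not know whether a sample gives a polylogarithmic ratio for this problem in adversarial order.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:opt}}
Order $C$ uniformly at random. The first $n$ requests and the last $n$ requests are each distributed as $O$. Together they cover $C$, since $N\le2n$. Apply subadditivity and take expectations. \qed

\subsection{Proof of Proposition~\ref{prop:draw}}
Order $H$ uniformly at random. The result is distributed as a prefix of a uniform ordering of $C$. Generate the subsets one element at a time. Let $U$ be the set of requests used so far, and let $T\subseteq U$ be the part of the current subset generated so far. With probability $(|U|-|T|)/(N-|T|)$, append a uniform element of $U\setminus T$. Otherwise, append the next unused element of $H$, which is uniform on $C\setminus U$ given all earlier draws. The new element is thus uniform on $C\setminus T$ given all earlier draws, as required. There are at most $h$ draws, so $H$ is never exhausted. \qed

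\subsection{Proof of Proposition~\ref{prop:miss}}
Since $\ln(h+1)\le h$, we have $r\le n/4$. A given block is disjoint from $H$ with probability
\[
\pi=\prod_{t=0}^{r-1}\Big(1+\frac h{n-t}\Big)^{-1}\ge e^{-2rh/n}\ge\frac1{\sqrt{h+1}} .
\]
The number of blocks is at least $n/(2r)\ge2h/\ln(h+1)$. Let $Z$ count the blocks that are disjoint from $H$. Using $\ln(1+h)\le h/\sqrt{1+h}$, we get $\E Z\ge2$. Given that one block is disjoint from $H$, the probability for a second block is the same product with $n-r$ in place of $n$, which is at most $\pi$. Thus $\E[Z^2]\le\E Z+(\E Z)^2$, and
\[
\Pr[Z>0]\ge\frac{(\E Z)^2}{\E[Z^2]}\ge\frac{\E Z}{1+\E Z}\ge\frac23 .
\]
This proves the proposition. \qed

\end{document}
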